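# The cost of computing the matrix cosine stably with products and solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual Schur-free methods for the matrix cosine are built from linear combinations, matrix products and linear solves. Multiple angle formulae keep the number of products and solves logarithmic in $\|A\|$. We show that, in a worst-case componentwise model of rounding errors, no method of this kind can be both that cheap and forward stable. For real $n\times n$ matrices of 2-norm at most $N$, forward stability requires
$$\Omega\bigl(\min\{\,n/\log^2(nN),\ N/\log(nN)\,\}\bigr)$$
products and solves, once the unit roundoff $u$ is below a suitable negative power of $nN$. This holds even if the stability constant may be any fixed polynomial in $n$ and $N$ and the method is designed separately for each matrix. The hard matrices have condition number at most $4N$. The same bound holds for the sine and for the exponential of a complex matrix. Conversely, $O(\min\{n,\,N+\log(1/u)\})$ products suffice for the cosine, provided that $u\le c\,n^{-4}\mathrm e^{-4N}$ and that scalar coefficients depending on $A$ are supplied.

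**Keywords:** matrix cosine, matrix exponential, double angle formula, forward stability, rounding error analysis, straight-line program, lower bound

**AMS subject classification:** 65F60, 65G50, 68Q17

## 1. Introduction

Serbin and Blalock [17] compute the cosine of $A\in\mathbb R^{n\times n}$ by approximating the cosine of a scaled matrix and undoing the scaling with about $\log_2\|A\|$ steps of
$$C_{i+1}=2C_i^2-I. \tag{1.1}$$
Higham and Smith [9] turned this idea into a practical algorithm and bounded its rounding errors. They left open whether its accuracy matches the condition number
$$\operatorname{cond}(A)=\frac{\|L(A)\|\,\|A\|}{\|\cos(A)\|},\qquad \|L(A)\|=\max_{\|E\|=1}\|L(A,E)\|,$$
where $L$ is the Fréchet derivative of the cosine. In other words, does the computed result $\widehat F$ satisfy
$$\frac{\|\widehat F-\cos(A)\|}{\|\cos(A)\|}\le K\bigl(1+\operatorname{cond}(A)\bigr)u \tag{1.2}$$
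with a moderate $K$, where $u$ is the unit roundoff? This property is called forward stability.

Later work has improved the scaling, the approximants and the evaluation schemes [1, 2, 6, 16, 18]. The algorithms of Al-Mohy, Higham and Relton [2] are backward stable in exact arithmetic and behave in a forward stable way in experiments. Jarlebring, Fasi and Ringh [10] describe the general class of methods built from linear combinations, products and solves, and search within it for cheap and accurate ones. Alonso et al. [3] select among economical polynomial schemes by a stability test. The danger posed by large intermediate matrices, the hump, is familiar from the exponential [15]. However, we know of no lower bound on the rounding error that covers this whole class of methods. The closest result in spirit is Miller's theorem [14] that a strong componentwise form of stability forces matrix multiplication to use $n^3$ multiplications.

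Here we show that no change of recurrence, approximant or evaluation scheme within the class gives (1.2) at logarithmic cost. Let $\|A\|\le N$, let $K$ be any fixed power of $nN$, and let $u$ be at most a suitable negative power of $nN$. Then the number of products and solves needed in the worst case is at least $\min\{n,N\}$, up to logarithmic factors (corollary 6.2). For $n=N$ and $u=N^{-O(1)}$ the usual methods take $O(\log N)$ such operations, whereas a stable method needs $\Omega(N/\log^2N)$.

The reason is as follows. The error in a product $PQ$ is of order $u\|P\|\|Q\|$, and a third factor $D$ carries it to the output. For a matrix with a hump of height $H$ all three factors can be of order $H$, while the Fréchet derivative is only of order $H^2$. The main task is to show that every short computation has a step in which all three factors are large.

We define the computations and the error model in section 2, and prove a scalar inequality for the three factors in section 3. We then construct the hard matrices (section 4), exhibit the harmful rounding errors (section 5), and deduce the lower bounds (section 6). In section 7 we show that these are nearly attained when $u$ is small enough.

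The lower bounds concern the worst case over the rounding errors that the model allows, rather than the particular errors made by IEEE arithmetic. They do not cover methods that use the Schur form, such as that of Davies and Higham [4], or that use transposes or extra precision.

An unsubscripted norm is the 2-norm, $e_i$ is the $i$th unit vector, and $f[x_0,\dots,x_k]$ is a divided difference.

## 2. Programs and rounding errors

A *program of length $s$* forms matrices $Z_1,\dots,Z_s$ in turn. Step $g$ is either a product $Z_g=P_gQ_g$ or a solve $P_gZ_g=R_g$. The data of the step are linear combinations, with complex coefficients, of $I,A,Z_1,\dots,Z_{g-1}$. The output $F$ is a linear combination of $I,A,Z_1,\dots,Z_s$. This is the class considered in [10]. We write both kinds of step as
$$P_gQ_g=R_g, \tag{2.1}$$
with $R_g=Z_g$ for a product and $Q_g=Z_g$ for a solve. A shorter program can be padded to length $s$.

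The steps and coefficients may be chosen in any way from $A$ and $u$, and are then held fixed. Thus the choice of a scaling, a degree or a shift from norms and traces is free.

A program is *defined* at a square matrix $X$ if all its solves are nonsingular on input $X$. This is the case exactly when it is defined at every eigenvalue of $X$. All its matrices are then rational functions of $X$, which we write as $P_g(X)$, $Q_g(X)$, $F(X)$, and so on.

In an *admissible run*, column $j$ of each $Z_g$ is obtained exactly from the current data, after each entry $p_{ik}$ of $P_g$ has been replaced by
$$p_{ik}(1+\delta_{ikj}),\qquad \delta_{ikj}\in\mathbb R,\quad|\delta_{ikj}|\le u. \tag{2.2}$$
The input and the linear combinations are exact. A run *breaks down* if it meets a singular system.

For a product, (2.2) is the standard model of floating point arithmetic [7, section 2.2] with only the multiplications in error. For a solve, it models a solver that guarantees a componentwise backward error $u$ for each right-hand side. This is a stronger guarantee than the usual one for Gaussian elimination. Allowing further errors can only increase the worst-case error.

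We need the sensitivity of the output to one step. Replace (2.1), for a single $g$, by $P_gQ_g+\Delta=R_g$. Differentiating the steps in order shows that the first order change in the output on input $X$ is a finite sum
$$\mathcal D_X(\Delta)=\sum_\mu\varphi_\mu(X)\,\Delta\,\psi_\mu(X). \tag{2.3}$$
The rational functions $\varphi_\mu,\psi_\mu$ depend only on the program and on $g$, and they are finite wherever the program is defined. We put
$$D_g=\sum_\mu\varphi_\mu\psi_\mu .$$
Then $\mathcal D_X(I)=D_g(X)$. For a scalar input $x$, the derivative of the output with respect to $\Delta$ is $D_g(x)$.

## 3. Scalar analysis

Fix integers $s,r\ge1$, and put
$$\ell=12sr,\qquad y_j=j\pi,\quad j=0,\dots,\ell.$$
For a function $f$ defined at these points, let
$$\mathcal E(f)=\min_{\deg p\le r}\ \max_{0\le j\le\ell}|f(y_j)-p(y_j)|.$$

**Theorem 3.1.** If a program of length $s$ is defined at $y_0,\dots,y_\ell$ and $|F(y_j)-(-1)^j|\le1/2$ for all $j$, then
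$$\sum_{g=1}^s\mathcal E(P_g)\,\mathcal E(Q_g)\,\mathcal E(D_g)\ge\frac1{16}.$$

The proof uses the fact, standard in algorithmic differentiation, that the sensitivities $D_g$ are Lagrange multipliers. See [5], and [12] for their use in rounding error analysis. The Lagrangian is cubic. If the sum above is small, we can replace it by a quadratic, and this makes $F$ close to a rational function whose degree is only linear in $s$.

*Proof.* Suppose that the inequality fails. Choose polynomials $p_g,q_g,d_g$ of degree at most $r$ and positive numbers $\alpha_{g1},\alpha_{g2},\alpha_{g3}$ such that, at every $y_j$,
$$|P_g-p_g|\le\alpha_{g1},\qquad|Q_g-q_g|\le\alpha_{g2},\qquad|D_g-d_g|\le\alpha_{g3},$$
and such that
$$\varepsilon:=\sum_g\varepsilon_g<\frac1{16},\qquad\text{where }\varepsilon_g=\alpha_{g1}\alpha_{g2}\alpha_{g3}.$$

*The Lagrangian.* Treat the input $x$ and the results $z=(z_1,\dots,z_s)$ of the steps as independent variables. The quantities in (2.1) and the output become affine forms $\mathsf P_g,\mathsf Q_g,\mathsf R_g,\mathsf F$ in $(x,z)$. For $v=(z,\lambda)\in\mathbb C^{2s}$ define
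$$\mathcal L(x,v)=\mathsf F+\sum_g\lambda_g(\mathsf P_g\mathsf Q_g-\mathsf R_g).$$
Let $v_j$ consist of the values $z_g=Z_g(y_j)$ and $\lambda_g=D_g(y_j)$.

At $(y_j,v_j)$, the Jacobian $J$ of $(\mathsf P_g\mathsf Q_g-\mathsf R_g)_g$ with respect to $z$ is triangular. Its diagonal entries are $-1$ for products and $P_g(y_j)\ne0$ for solves. Implicit differentiation gives $(D_g(y_j))_g=-J^{-T}\nabla_z\mathsf F$. Hence
$$\mathcal L(y_j,v_j)=F(y_j),\qquad\nabla_v\mathcal L(y_j,v_j)=0. \tag{3.1}$$

*Removing the cubic terms.* Define $\xi=\xi(x,v)\in\mathbb C^{4s}$ by
$$\xi_{g1}=\sqrt{\varepsilon_g}\,\frac{\mathsf P_g-p_g(x)}{\alpha_{g1}},\quad
\xi_{g2}=\sqrt{\varepsilon_g}\,\frac{\mathsf Q_g-q_g(x)}{\alpha_{g2}},\quad
\xi_{g3}=\sqrt{\varepsilon_g}\,\frac{\lambda_g-d_g(x)}{\alpha_{g3}},\quad
\xi_{g4}=\tau z_g,$$
where $\tau>0$ is so small that $\tau^2\sum_g|Z_g(y_j)|^2\le\varepsilon$ for all $j$. Then $\xi=Mv+b(x)$, where $M$ is a constant matrix of full column rank and $b$ is a polynomial vector of degree at most $r$. Put
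$$T(\xi)=\sum_g\varepsilon_g^{-1/2}\xi_{g1}\xi_{g2}\xi_{g3}=\sum_g(\mathsf P_g-p_g)(\mathsf Q_g-q_g)(\lambda_g-d_g),$$
$$S(x,v)=\mathcal L(x,v)-T(\xi(x,v)).$$
The terms of degree three in $v$ cancel, so $S$ is at most quadratic in $v$. Its terms of degree $k$ in $v$ have degree at most $(3-k)r$ in $x$.

At $(y_j,v_j)$ we have $|\xi_{gi}|\le\sqrt{\varepsilon_g}$ for $i\le3$, and so
$$\|\xi\|^2\le4\varepsilon,\qquad|T|\le\varepsilon,\qquad\|\nabla_\xi T\|^2\le3\varepsilon. \tag{3.2}$$
Let $M^+$ be the pseudo-inverse of $M$, and define
$$\eta(x,v)=(M^+)^T\nabla_vS(x,v),\qquad\Psi(x,v)=\|\xi\|^2+\|\eta\|^2 .$$
By (3.1), $\eta=-(MM^+)^T\nabla_\xi T$ at $(y_j,v_j)$. Since $\|MM^+\|=1$, (3.2) gives
$$\Psi(y_j,v_j)\le7\varepsilon. \tag{3.3}$$

For fixed $x$ and any $v,v'$ we have $v-v'=M^+(\xi-\xi')$. As $S$ is quadratic,
$$S(x,v)-S(x,v')=\tfrac12\bigl(\nabla_vS(x,v)+\nabla_vS(x,v')\bigr)^T(v-v')=\tfrac12(\eta+\eta')^T(\xi-\xi').$$
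Therefore
$$|S(x,v)-S(x,v')|\le\tfrac14\bigl(\|\eta+\eta'\|^2+\|\xi-\xi'\|^2\bigr)\le\tfrac12\bigl(\Psi(x,v)+\Psi(x,v')\bigr). \tag{3.4}$$

*A rational approximation.* For real $x$, let $v_*(x)$ minimize $\Psi(x,\cdot)$, and put $\rho(x)=S(x,v_*(x))$. By (3.1)–(3.4),
$$|F(y_j)-\rho(y_j)|\le\varepsilon+7\varepsilon<1/2.$$
Hence $(-1)^j\operatorname{Re}\rho(y_j)>0$ for $j=0,\dots,\ell$.

Minimizing $\Psi$ is a linear least squares problem of full column rank. For real $x$, its normal equations have a positive definite $2s\times2s$ matrix whose entries are polynomials in $x$ of degree at most $2r$. Their right-hand side has degree at most $3r$. The determinant $\chi(x)$ is positive and has degree at most $4sr$. By Cramer's rule, $\chi v_*$ is a polynomial vector of degree at most $(2s-1)2r+3r=4sr+r$.

It follows that $\chi^2\operatorname{Re}\rho$ is a real polynomial of degree at most $8sr+3r<\ell$. But it changes sign $\ell$ times, which is a contradiction. $\square$

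## 4. Test matrices

Let $N\ge36000\,sr$, and put
$$m=r+\ell+1\le14sr,\qquad\nu=\frac N4,\qquad\kappa=\frac{2\nu}{\pi\ell}=\frac N{24\pi sr},$$
$$H=(\kappa/4)^r,\qquad G=m(\mathrm e\kappa)^r .$$
Note that $\nu\ge\pi\ell$. We construct the matrix in three stages. The first produces the hump.

Let $h=\pi\ell/r$ and $x_i=-(r+1-i)h$ for $i=1,\dots,r$. Let $B$ be the $m\times m$ upper triangular matrix with diagonal $x_1,\dots,x_r,y_0,\dots,y_\ell$ whose only nonzero off-diagonal entries are
$$b_{i,i+1}=\nu\quad(i<r),\qquad b_{ra}=\nu/\sqrt{\ell+1}\quad(a>r).$$
Its graph is a path $1\to\cdots\to r$ followed by $\ell+1$ leaves. The rows of the off-diagonal part are orthogonal, so $\|B\|\le\pi\ell+\nu\le2\nu$.

**Lemma 4.1.** Let $f$ be defined at the eigenvalues of $B$.

(a) $\max_{a>r}|f(B)_{1a}|\ge H\,\mathcal E(f)/\sqrt m$.

(b) If $|f|\le1$ at the eigenvalues, then $\|f(B)\|\le G$.

*Proof.* For a triangular matrix, $f(B)_{ia}$ is a sum over the increasing paths from $i$ to $a$. Each path contributes the product of the off-diagonal entries along it, times the divided difference of $f$ at the diagonal entries visited [8, theorem 4.11]. Here there is at most one path between any two indices.

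For the leaf $a$ belonging to $y_j$ we obtain
$$f(B)_{1a}=\nu^r(\ell+1)^{-1/2}f[x_1,\dots,x_r,y_j].$$
If $p$ is the polynomial of degree less than $r$ that interpolates $f$ at $x_1,\dots,x_r$, then
$$|f(y_j)-p(y_j)|=|f[x_1,\dots,x_r,y_j]|\prod_i|y_j-x_i|\le(2\pi\ell)^r\,|f[x_1,\dots,x_r,y_j]|.$$
This proves (a), since $H=(\nu/(2\pi\ell))^r$.

Along a path with $k\le r$ edges, the diagonal entries increase by at least $h$ at each step. So if $|f|\le1$, the divided difference has modulus at most $\sum_i1/(i!\,(k-i)!\,h^k)=2^k/(k!\,h^k)$. Every entry of $f(B)$ is therefore bounded by $\max_{k\le r}\kappa^kr^k/k!\le(\mathrm e\kappa)^r$, which gives (b). $\square$

The second stage fills in the zeros of $B$, which would otherwise restrict componentwise rounding errors. Define orthonormal vectors in $\mathbb R^m$ by
$$c_b=e_b\quad(b\le r),\qquad c_{r+1}=(\ell+1)^{-1/2}\sum_{a>r}e_a .$$
Make a list containing two copies of the vector
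$$(10m)^{-1/2}(e_a+t\,c_b) \tag{4.1}$$
for each triple $(a,b,t)$ with $1\le a\le m$, $1\le b\le r+1$ and $t\in\{-1,0,1\}$. The sum of the outer products of the listed vectors is
$$\Sigma=\frac1{5m}\Bigl(3(r+1)I+2m\sum_bc_bc_b^T\Bigr),$$
and $\|\Sigma\|\le1$. Append the $m$ columns of $(I-\Sigma)^{1/2}$ to the list. Let $W$ be the matrix whose rows $w_i^T$ are the transposes of the resulting $(6r+7)m$ vectors. Then $W^TW=I$, and
$$A_1=WBW^T$$
is orthogonally similar to $\operatorname{diag}(B,0)$. Since $0=y_0$ is an eigenvalue of $B$, every $f$ defined at the eigenvalues of $B$ satisfies
$$f(A_1)_{ik}=w_i^T\bigl(f(B)-f(0)I\bigr)w_k,\qquad i\ne k. \tag{4.2}$$

The third stage has two purposes. A Kronecker factor $\Pi$ will let real rounding errors imitate complex ones, and a block $Y$ makes the relative condition number small. Put
$$\Pi=\frac13\begin{bmatrix}2&-1&-1\\-1&2&-1\\-1&-1&2\end{bmatrix},\qquad Y=\begin{bmatrix}\omega&\beta\\-\beta&\omega\end{bmatrix},$$
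where $\omega$ is a multiple of $2\pi$ in $[2\nu+1,3\nu]$, and $\beta>0$ is defined by $\cosh\beta=G^2$. Since $3(6r+7)m+2\le550sr^2$, for any $n\ge550sr^2$ we can define
$$A=\operatorname{diag}(A_1\otimes\Pi,\ Y,\ 0)\in\mathbb R^{n\times n}. \tag{4.3}$$

**Lemma 4.2.** $\|A\|\le N$, $\|\cos(A)\|=G^2$ and $\operatorname{cond}(A)\le4\|A\|$.

*Proof.* The matrix $A$ is orthogonally similar to $\operatorname{diag}(A_0,Y)$ with $A_0=\operatorname{diag}(B,B,0)$, and we work with this form. Using $\log(\mathrm e\kappa)\le\kappa$, we have
$$\beta\le\log(2G^2)\le\log(2m^2)+2r\kappa\le m+\nu/9\le\nu.$$
Hence $\|A\|\le4\nu=N$. By lemma 4.1(b), $\|\cos(A_0)\|\le G$ and $\|\mathrm e^{\mathrm itA_0}\|\le G$ for real $t$. The matrix $Y$ is normal with eigenvalues $\omega\pm\mathrm i\beta$, so $\cos(Y)=G^2I$. Thus $\|\cos(A)\|=G^2$.

Let $\|E\|=1$, and partition $E$ and $L=L(A,E)$ conformably with $\operatorname{diag}(A_0,Y)$. The formula
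$$L=\frac{\mathrm i}2\int_0^1\bigl(\mathrm e^{\mathrm itA}E\,\mathrm e^{\mathrm i(1-t)A}-\mathrm e^{-\mathrm itA}E\,\mathrm e^{-\mathrm i(1-t)A}\bigr)\,dt$$
gives $\|L_{11}\|\le G^2$ and $\|L_{22}\|\le\mathrm e^\beta\le2G^2$. Differentiating $A\cos(A)=\cos(A)A$ gives
$$AL-LA=\cos(A)E-E\cos(A).$$
The off-diagonal blocks of this identity show that $(\omega-2\nu)\|L_{12}\|\le2G^2$, and likewise for $L_{21}$. Therefore
$$\|L\|\le\max\{\|L_{11}\|,\|L_{22}\|\}+\max\{\|L_{12}\|,\|L_{21}\|\}\le4G^2.\qquad\square$$

## 5. Error analysis

Throughout this section we consider a program of length $s$ that is defined at the matrix (4.3) and satisfies
$$\|F(A)-\cos(A)\|\le1/2. \tag{5.1}$$
Each $y_j$ is an eigenvalue of $A$, so $|F(y_j)-(-1)^j|\le1/2$. By theorem 3.1 there is a step $g$ for which, dropping the subscript,
$$\mathcal E(P)\,\mathcal E(Q)\,\mathcal E(D)\ge\frac1{16s}. \tag{5.2}$$

We first run the program on $A_1$ with a single error. Given indices $i,k,j$ and $\zeta\in\mathbb C$, multiply the entry $p_{ik}$ of $P(A_1)$ by $1+\zeta$ when computing column $j$ at step $g$. Carry out all other operations exactly, and call the output $\Phi(\zeta)$.

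**Lemma 5.1.** There are indices $i,k,j$ with $i\ne k$ such that
$$\|\Phi'(0)\|\ge\frac{H^3}{25000\,m^7}.$$

*Proof.* To first order, the perturbation of (2.1) is $\Delta=\zeta\,p_{ik}q_{kj}\,e_ie_j^T$, where $q_{kj}=Q(A_1)_{kj}$. Hence $\Phi'(0)=p_{ik}q_{kj}\,\mathcal D_{A_1}(e_ie_j^T)$. Since $W^TA_1=BW^T$ and $A_1W=WB$, (2.3) gives
$$W^T\Phi'(0)W=p_{ik}\,q_{kj}\,\mathcal D_B(w_iw_j^T). \tag{5.3}$$
By lemma 4.1(a) and (5.2), there are leaves $a_1,a_2,a_3>r$ such that
$$|P(B)_{1a_1}\,Q(B)_{1a_2}\,D(B)_{1a_3}|\ge\frac{H^3}{16\,s\,m^{3/2}}. \tag{5.4}$$

Consider the bilinear form $\theta(v,w)=e_1^T\mathcal D_B(vw^T)e_{a_3}$. Column $a_3$ of any function of $B$ vanishes outside the rows $1,\dots,r,a_3$. Thus $\mathcal D_B(I)=D(B)$ implies
$$D(B)_{1a_3}=\sum_{a\le r}\theta(e_a,c_a)+\sqrt{\ell+1}\;\theta(e_{a_3},c_{r+1}).$$
So there is a pair $(a,b)$ with
$$|\theta(e_a,c_b)|\ge|D(B)_{1a_3}|/m. \tag{5.5}$$

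For $t_1,t_2,t_3\in\{-1,0,1\}$, choose indices from the list (4.1) such that
$$\sqrt{10m}\,w_i=e_a+t_1e_1,\qquad\sqrt{10m}\,w_k=e_{a_1}+t_2e_1,\qquad\sqrt{10m}\,w_j=e_{a_2}+t_3c_b.$$
Take $i$ and $j$ from the first copy and $k$ from the second, so that $k\ne i,j$. By (4.2), the three quantities
$$10m\,p_{ik},\qquad10m\,q_{kj},\qquad10m\,\theta(w_i,w_j)$$
are values of polynomials $f_1,f_2,f_3$ in $(t_1,t_2,t_3)$ of degree at most one in each variable. The coefficient of $t_1$ in $f_1$ is $P(B)_{1a_1}$. The coefficient of $t_2$ in $f_2$ is $Q(B)_{1a_2}$. The coefficient of $t_3$ in $f_3$ is $\theta(e_a,c_b)$.

To make the three values large simultaneously we use the Mahler measure, the geometric mean of the modulus of a polynomial on the unit torus. It is multiplicative, and it is at most the sum of the moduli of the coefficients. For a polynomial of degree at most one in each variable, it is at least the modulus of every coefficient [13].

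The product $f_1f_2f_3$ has degree at most two in each variable. The moduli of the coefficients of the three Lagrange basis polynomials for $\{-1,0,1\}$ add up to $4$. So the sum of the moduli of the coefficients of $f_1f_2f_3$ is at most $4^3$ times its maximum modulus on $\{-1,0,1\}^3$. At some point of this grid, therefore,
$$|f_1f_2f_3|\ge\tfrac1{64}\,|P(B)_{1a_1}\,Q(B)_{1a_2}\,\theta(e_a,c_b)|.$$
For the corresponding indices, (5.3)–(5.5) give
$$\|\Phi'(0)\|\ge\frac{H^3}{64\,(10m)^3\cdot m\cdot16\,s\,m^{3/2}}\ge\frac{H^3}{25000\,m^7},$$
where we used $s\le m/12$ and $m\ge14$. $\square$

A large derivative gives only a first order statement. The next lemma turns it into one that holds for every $u$.

**Lemma 5.2.** For every $u>0$ there is an admissible run on $A$, with errors only at step $g$, that either breaks down or has output $\widehat F$ with
$$\|\widehat F-\cos(A)\|\ge\frac{H^3}{50000\,m^7}\,u.$$

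*Proof.* Take $i,k,j$ from lemma 5.1, and partition the leading part $P(A_1\otimes\Pi)$ of $P(A)$ into $3\times3$ blocks. Since $i\ne k$, its $(i,k)$ block is $p_{ik}\Pi$. For $|\zeta|\le u/2$ define the real matrix
$$\Gamma(\zeta)=(\operatorname{Re}\zeta)\,\Pi+\frac{\operatorname{Im}\zeta}{\sqrt3}\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix}.$$
When computing the three columns in block column $j$ at step $g$, replace the block $p_{ik}\Pi$ by $p_{ik}(\Pi+\Gamma(\zeta))$. The relative changes in its entries are $\operatorname{Re}\zeta$ and $\operatorname{Re}\zeta\pm\sqrt3\operatorname{Im}\zeta$. They are real and of modulus at most $2|\zeta|\le u$, so the run is admissible.

On the leading part, the perturbed step reads
$$PQ+\bigl(p_{ik}e_ie_k^T\otimes\Gamma(\zeta)\bigr)\,Q\,\bigl(e_je_j^T\otimes I_3\bigr)=R.$$
The unitary Fourier matrix of order 3 takes the circulants $\Pi$ and $\Gamma(\zeta)$ to $\operatorname{diag}(0,1,1)$ and $\operatorname{diag}(0,\zeta,\bar\zeta)$. After a unitary similarity the run therefore splits into independent runs, one of which is the run on $A_1$ that defines $\Phi(\zeta)$. Consequently
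$$\|\widehat F-\cos(A)\|\ge\|\Phi(\zeta)-\cos(A_1)\|.$$

If no run with $|\zeta|\le u/2$ breaks down, then the rational function $\Phi$ has no pole in that closed disk. Cauchy's estimate gives
$$\max_{|\zeta|=u/2}\|\Phi(\zeta)-\cos(A_1)\|\ge\frac u2\,\|\Phi'(0)\|,$$
and lemma 5.1 completes the proof. $\square$

## 6. Lower bounds

We can now state the main result. The matrix is chosen first, so the program may be tailored to it.

**Theorem 6.1.** Let $s,r\ge1$ be integers, $n\ge550sr^2$ and $N\ge36000sr$. There is a matrix $A\in\mathbb R^{n\times n}$ with
$$\|A\|\le N,\qquad\operatorname{cond}(A)\le4N,\qquad1\le\|\cos(A)\|\le(sr)^2\Bigl(\frac N{sr}\Bigr)^{2r}$$
and with the following property. Suppose that a program of length at most $s$ is defined at $A$ and that its exact output satisfies $\|F(A)-\cos(A)\|\le1/2$. Then for every $u>0$ there is an admissible run, with errors in only one step, that either breaks down or satisfies
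$$\frac{\|\widehat F-\cos(A)\|}{\|\cos(A)\|}\ge\frac1{(50sr)^9}\Bigl(\frac N{36000\,sr}\Bigr)^ru. \tag{6.1}$$

*Proof.* Take the matrix (4.3). The three bounds on $A$ follow from lemma 4.2 and from $1\le G\le14sr\,(N/(27sr))^r$. Since $1536\pi\mathrm e^2<36000$, we have
$$\frac{H^3}{G^2}=\frac1{m^2}\Bigl(\frac\kappa{64\mathrm e^2}\Bigr)^r\ge\frac1{m^2}\Bigl(\frac N{36000\,sr}\Bigr)^r.$$
Now divide the bound of lemma 5.2 by $\|\cos(A)\|=G^2$ and use $50000\,m^9\le(50sr)^9$. $\square$

**Corollary 6.2.** For every $q>0$ there are constants $b,c>0$ such that the following holds. Let $n,N\ge2$, and let the integer $s\ge1$ satisfy either

(i) $s\le c\min\{\,n/\log^2(nN),\ N/\log(nN)\,\}$, or

(ii) $s\le cn$ and $N\ge n^2$.

Then there is a matrix $A\in\mathbb R^{n\times n}$ with $\|A\|\le N$ and $\operatorname{cond}(A)\le4N$ such that, whenever $0<u\le(nN)^{-b}$, every program of length at most $s$ has an admissible run on $A$ that breaks down or violates (1.2) with $K=(nN)^q$.

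*Proof.* In case (i), let $r=\lceil(q+9)\log_2(nN)\rceil$. For small enough $c$ we have $550sr^2\le n$ and $N':=72000sr\le N$. Apply theorem 6.1 with $N'$ in place of $N$. The coefficient of $u$ in (6.1) is at least
$$n^{-9}2^r\ge(nN)^qN^9>K(1+4N),$$
and $\|\cos(A)\|\le n^2\,72000^{2r}$.

In case (ii), let $r=\lceil5q+20\rceil$ and $c\le1/(550r^2)$. Then $36000sr\le4n\le N^{2/3}$. Apply theorem 6.1 with $N$ itself. The coefficient of $u$ in (6.1) is at least
$$n^{-9}N^{r/3}\ge N^{3q/2+2}>K(1+4N),$$
and $\|\cos(A)\|\le N^{2r}$.

This settles the programs that satisfy (5.1). For any other program, the error-free run either breaks down or has relative error greater than $1/(2\|\cos(A)\|)$. In both cases $\|\cos(A)\|$ is bounded by a power of $nN$ that depends only on $q$. So this error exceeds $K(1+4N)u$ if $b$ is large enough. $\square$

We draw three further consequences.

1. *Loss of digits.* The usual methods, with the approximant chosen to suit the precision, have length $O(\log N+\log(1/u))$. Fix $r$, put $u=N^{-3r}$, and let $N\to\infty$ with $s=N^{o(1)}$. The matrix of theorem 6.1 can then be taken of order $N^{o(1)}$. On it, every program of length at most $s$ can break down or have relative error at least $u^{2/3+o(1)}$, although $\operatorname{cond}(A)u\le4u^{1-1/(3r)}$. Thus asymptotically a third of the digits can be lost, while the conditioning accounts for an arbitrarily small fraction of them.

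2. *Preprocessing.* Neither form of preprocessing in [9] affects the result. A shift by a multiple of $\pi I$ is a linear combination. Balancing is a similarity by a permuted diagonal matrix, and such a similarity maps admissible runs to admissible runs.

3. *Other functions.* Since $\sin(A+\frac\pi2I)=\cos(A)$, the results carry over to the sine. They also hold for the exponential of the complex matrix $\mathrm iA$, with the right-hand side of (6.1) halved. Indeed $\mathrm e^{\mathrm iy_j}=(-1)^j$, so section 5 applies unchanged. Moreover $\|\mathrm e^{\mathrm iA}\|=\mathrm e^\beta\in[G^2,2G^2]$, and the proof of lemma 4.2 again bounds the condition number by $4N$.

We have not optimized the constants, and they are too large for (6.1) to be quantitatively useful in double precision.

## 7. A stable program

We now show that a linear number of products is enough when $u$ is small. The program runs the recurrence of a regularized global Arnoldi process [11]. Its coefficients depend on $A$ and are assumed to be known to working precision. It therefore shows what is possible in the model of section 2, but we do not propose it as a practical method.

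Let $A\in\mathbb R^{n\times n}$ with $N=\|A\|\ge1$, let $0<u<1$, and put
$$\sigma=\|\cos(A)\|+N\|L(A)\|,\qquad d=\min\bigl\{2n-1,\ \lceil6N+\log_2(1/u)\rceil\bigr\}.$$
We have $\sigma\ge1$, because $L(A,I)=-\sin(A)$ and $\cos(A)^2+\sin(A)^2=I$. We write $L_f$ for the Fréchet derivative of a polynomial $f$ at $A$.

If $d=2n-1$, let $p$ be the Hermite interpolant of the cosine at the zeros of the square of the characteristic polynomial of $A$. Then $p(A)=\cos(A)$ and, by the product rule, $L_p=L(A)$. Otherwise let $p$ be the Taylor polynomial of degree $d$, and note that $\sum_{k>d}kN^k/k!\le2^{-d}\mathrm e^{4N}\le u$. In both cases $p$ is real and
$$\|p(A)-\cos(A)\|\le u,\qquad\|p(A)\|+N\|L_p\|\le3\sigma,\qquad\max_{|z|=2N}|p(z)|\le\mathrm e^{4N}. \tag{7.1}$$
For the interpolant, the last bound follows from the Newton form, whose $k$th term has modulus at most $\mathrm e^N(3N)^k/k!$ on that circle.

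Give the real polynomials the inner product associated with the norm
$$\|f\|_*^2=\|f(A)\|_F^2+\frac{\mathrm e^{-8N}}{2\pi}\int_0^{2\pi}|f(2N\mathrm e^{\mathrm it})|^2\,dt .$$
Let $\phi_0,\dots,\phi_d$ be the orthonormal polynomials, and write
$$x\phi_k=\sum_{j\le k+1}h_{jk}\phi_j,\qquad p=\sum_{k\le d}a_k\phi_k.$$
From $\|xf\|_*\le2N\|f\|_*$ and (7.1),
$$\sum_jh_{jk}^2\le4N^2,\qquad\Bigl(\sum_ka_k^2\Bigr)^{1/2}=\|p\|_*\le4\sqrt n\,\sigma. \tag{7.2}$$

**Algorithm 7.1.** The input is $A$ together with the scalars $\phi_0$, $h_{jk}$ and $a_k$. The output is $F=p(A)$.

$V_0=\phi_0I$
for $k=0,\dots,d-1$
  $V_{k+1}=\bigl(AV_k-\sum_{j\le k}h_{jk}V_j\bigr)/h_{k+1,k}$
end
$F=\sum_{k\le d}a_kV_k$

The algorithm uses $d$ products and no solves.

**Theorem 7.2.** There are absolute constants $c,C>0$ such that the following holds if $u\le c\,n^{-4}\mathrm e^{-4N}$. In the standard model, with all operations and coefficients subject to rounding, algorithm 7.1 returns $\widehat F$ with
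$$\|\widehat F-\cos(A)\|\le Cn^4u\,\bigl(\|\cos(A)\|+\|A\|\,\|L(A)\|\bigr).$$

*Proof.* We let $C$ denote various absolute constants. Put $\Delta_k=A\widehat V_k-\sum_{j\le k+1}h_{jk}\widehat V_j$. The standard bounds for products and sums [7, chapter 3], together with $d<2n$ and (7.2), give
$$\|\Delta_k\|_F\le Cn^{3/2}Nu\max_{j\le k}\|\widehat V_j\|_F. \tag{7.3}$$

Let $\Lambda$ be the linear map with $\Lambda\phi_k=\widehat V_k$, so that $\Lambda1=(1+\delta)I$ with $|\delta|\le u$. For $f$ of degree at most $d$, expand the divided difference as
$$f[x,y]=\sum_{k<\deg f}g_k(x)\phi_k(y).$$
The linear map $f\mapsto A\Lambda f-\Lambda(xf)$ takes $\phi_k$ to $\Delta_k$. Telescoping for monomials, and then using linearity, gives
$$(1+\delta)f(A)-\Lambda f=\sum_{k<\deg f}g_k(A)\Delta_k. \tag{7.4}$$

Put $\Theta(f)^2=\sum_k\|g_k(A)\|_F^2$. Parseval's identity, applied to each entry of $f[A,y]$ as a polynomial in $y$, shows that
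$$\Theta(f)^2=\Bigl\|\sum_kg_k(A)\otimes\phi_k(A)\Bigr\|_F^2+\frac{\mathrm e^{-8N}}{2\pi}\int_0^{2\pi}\|f[A,2N\mathrm e^{\mathrm it}]\|_F^2\,dt.$$
Since $L_f(E)=\sum_kg_k(A)E\phi_k(A)$, the first term equals $\sum_{i,j}\|L_f(e_ie_j^T)\|_F^2$, which is at most $n^3\|L_f\|^2$. For the second term we use $f[A,z]=(f(z)I-f(A))(zI-A)^{-1}$ and $\|(zI-A)^{-1}\|\le1/N$ on $|z|=2N$. Hence
$$\Theta(f)\le n^{3/2}\|L_f\|+2\sqrt n\,\|f\|_*/N.$$
Cauchy's integral formula on the same circle gives $\|L_f\|\le2\mathrm e^{4N}\|f\|_*/N$. With (7.1) and (7.2) we obtain
$$\Theta(\phi_k)\le4n^{3/2}\mathrm e^{4N}/N,\qquad\Theta(p)\le11n^{3/2}\sigma/N. \tag{7.5}$$

Suppose that $\|\widehat V_j\|_F\le2$ for $j\le k$, which is true for $k=0$. Apply (7.4) with $f=\phi_{k+1}$, and use (7.3), (7.5) and the Cauchy–Schwarz inequality. This gives
$$\|\widehat V_{k+1}\|_F\le1+u+Cn^{7/2}\mathrm e^{4N}u\le2$$
if $c$ is small enough. So the bound holds for all $k$.

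The same argument with $f=p$ gives $\|p(A)-\Lambda p\|_F\le Cn^{7/2}u\sigma$. By (7.2), rounding in the final sum contributes at most $Cn^2u\sigma$. By (7.1), truncation contributes at most $u\le u\sigma$. $\square$

Choose $u$ to be the largest value allowed by both corollary 6.2 and theorem 7.2. Then $\log(1/u)=O(N+\log n)$, and so $d=O(\min\{n,\,N+\log n\})$. At this precision, with $K$ a sufficiently large fixed power of $nN$, the worst-case number of products and solves needed to achieve (1.2) on matrices with $1\le\|A\|\le N$ is therefore $\min\{n,N\}$, up to powers of $\log(nN)$.
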